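# A short proof of fast convergence for the simplified largest step path following algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplified largest step algorithm of Gonzaga and Bonnans follows the central path of a monotone linear complementarity problem, using each Jacobian matrix for up to $p$ Newton steps. Suppose that the problem has a strictly complementary solution and that a feasible starting point near the path is given. Their theorem says that the path parameter reaches its tolerance in $O(\sqrt nL)$ master iterations, that it converges to zero with Q-order $p+1$, and that the safeguard of the algorithm is activated at most once after the parameter becomes small.

We give a short, self-contained proof, in which one inequality for the Newton equations controls the exact steps, the simplified steps and the safeguard. It uses no projections, no property of the central path and no analytic center. The threshold at which fast convergence begins does not depend on $p$.

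*Keywords:* Linear complementarity problem; Interior point algorithm; Simplified Newton method; Order of convergence

## 1. Introduction

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal linear complementarity problem asks for $(x,s)\in\mathbb R^{2n}$ with

$$
\text{(P)}\qquad xs=0,\qquad Qx+Rs=b,\qquad x,s\geqslant 0 .
$$

Throughout the paper the problem is monotone, which means that

$$
u^{\mathrm T}v\geqslant 0\quad\text{for all }(u,v)\in\mathcal L:=\{(u,v)\mid Qu+Rv=0\}.
$$

Kojima, Mizuno and Yoshise [7] showed that short Newton steps along the central path solve monotone problems in $O(\sqrt nL)$ iterations. The largest step method instead reduces the path parameter as far as a neighborhood of the path allows. Its superlinear convergence under strict complementarity follows from the work of McShane [8] and of Bonnans and Gonzaga [2]. Gonzaga [4] added a safeguard, an occasional centering step, and obtained quadratic convergence. Bonnans and Potra [3] treat infeasible starting points, and [1] gives a textbook account.

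Higher orders become possible when one factorization serves several steps, as shown for other algorithms by Mehrotra [9] and by Wright and Zhang [13]. Gonzaga and Bonnans [5] proved that the safeguarded largest step method with $p$ steps per factorization has Q-order $p+1$ and keeps the $O(\sqrt nL)$ bound. We know of no other proof of their theorem for $p>1$.

Their argument expands the scaled Newton step in orthogonal projections, using a perturbation lemma from [2]. It then compares the proximity measure with distances to the central path, using an inequality of Mizuno [10] and a continuity argument. Finally it passes to distances from the analytic center of the optimal face, using a theorem of Monteiro and Tsuchiya [11] on how the path approaches its limit.

In this paper all of these stages are replaced by one elementary inequality, Lemma 3.4, which contains a free vector. One choice of that vector shows that a well centered iterate keeps the safeguard inactive at later iterates. A second choice gives a single formula for the proximity after an exact or a simplified step. No result from the literature is needed in the proofs.

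Several ideas come from earlier work. The relabeling of variables is from [2]. The quantity called $\pi$ below, the expansion of the centrality error as a convex combination, and the plan of summing the displacements of the large variables are from [5], which builds on [4]. Lemmas 3.1 and 3.3 are standard estimates (see [7] and [6,11], respectively). Lemma 3.4 is related to the bound on the affine-scaling step of Ye and Anstreicher [14] and to the perturbation lemma of [2]. Testing a primal point against an arbitrary dual slack, as in Lemma 4.1, is the idea behind the proximity measure of Roos and Vial [12].

**Conventions.** Products, quotients, square roots and inequalities of vectors are taken component by component, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Except in complexity bounds, $y=O(\alpha)$ means $\|y\|\leqslant C\alpha$ with $C$ depending only on $(Q,R,b)$. In particular $C$ does not depend on $p$, on the starting point or on the steplength. For $y>0$, we write $y\approx\alpha$ if $y=O(\alpha)$ and $y^{-1}=O(1/\alpha)$.

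## 2. The algorithm and the main theorem

Let $F=\{(x,s)\geqslant0\mid Qx+Rs=b\}$, and let $F^0$ consist of the points of $F$ with $x,s>0$.

**Centrality.** For a triplet $w=(x,s,\mu)$ with $\mu>0$, put

$$
\delta(w)=\Big\|\frac{xs}{\mu}-e\Big\|,\qquad 
\mathcal N=\{w\mid (x,s)\in F^0,\ \mu>0,\ \delta(w)\leqslant 0.5\}.
$$

Every $w\in\mathcal N$ satisfies

$$
0.5\,\mu e\leqslant xs\leqslant 1.5\,\mu e. \tag{1}
$$

**Assumption 1.** A starting point $w^0=(x^0,s^0,\mu_0)\in\mathcal N$ is given.

**Assumption 2.** Problem (P) has a solution $(x^*,s^*)$ with $x^*+s^*>0$.

**The step.** Let $w_\flat,w\in\mathcal N$ with $\mu\leqslant\mu_\flat$, and let $\gamma\in[0,1]$. The step from $w$ with the Jacobian at $w_\flat$ is the solution of

$$
s_\flat u+x_\flat v=\gamma\mu e-xs,\qquad (u,v)\in\mathcal L, \tag{2}
$$

and its result is

$$
w(\gamma)=(x(\gamma),s(\gamma),\gamma\mu)=(x+u,\ s+v,\ \gamma\mu).
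$$

The step is *exact* if $w_\flat=w$ and *simplified* otherwise. By linearity, $w(\gamma)=\gamma w(1)+(1-\gamma)w(0)$. The points $w(1)$ and $w(0)$ are the centering and affine-scaling points, denoted $w_c$ and $w_a$ in [5].

**Algorithm 2.1.** Data: $w^0\in\mathcal N$, $\epsilon\in(0,\mu_0)$, an integer $p\geqslant1$. Set $k:=0$ and repeat the following master iteration until $\mu_k<\epsilon$.

1. Set $w:=w^k$ and $w_\flat:=w^k$.
2. *Safeguard:* if $\delta(w(0.1))\in[0.42,1]$, replace both $w$ and $w_\flat$ by $w(1)$.
3. Keeping $w_\flat$ fixed, do the following $p$ times:
   - if $\delta(w(1))\geqslant0.5$, exit the loop;
   - otherwise find $\gamma\in(0,1)$ with $\delta(w(\gamma))=0.5$, and set $w:=w(\gamma)$.
4. Set $w^{k+1}:=w$ and $k:=k+1$.

**Remarks.** This is Algorithm 2.2 of [5], with the exact step written as the first pass of the loop. The exit test never succeeds on that pass, by (3) below.

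If the equation for $\gamma$ has several roots, any of them may be taken. If it has none, then $\delta(w(\gamma))<0.5$ on $(0,1]$ by continuity, and letting $\gamma\to0$ in Lemma 3.2(a) shows that $w(0)$ solves (P). In that case the algorithm stops there, with $\mu_{k+1}=0$. The theorem holds trivially for such a final iteration, and we disregard it in the proofs.

**Theorem 2.2** (Gonzaga and Bonnans [5, Theorem 2.3]). *Let* (P) *be monotone, let Assumptions 1 and 2 hold, and put $L=\log_2(\mu_0/\epsilon)$. There is $\bar\mu>0$, depending only on $(Q,R,b)$, such that for every $p\geqslant1$:*

(i) *Algorithm 2.1 stops after at most $\lceil7\sqrt n\,L\rceil$ master iterations, at a feasible point with $\mu<\epsilon$ and $x^{\mathrm T}s\leqslant1.5\,n\epsilon$.*

(ii) *The safeguard is activated in at most one of the iterations with $\mu_k\leqslant\bar\mu$.*

(iii) *For all $k$, $\mu_{k+1}\leqslant\mu_k^{p+1}/\bar\mu^{\,p}$. Hence, if the stopping test is omitted, $\mu_k$ converges to $0$ with Q-order $p+1$.*

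**Remark on the tolerance.** In [5], item (i) is printed with $x^{\mathrm T}s\leqslant\epsilon$, although the stopping test is $\mu_k<\epsilon$. The test cannot guarantee that inequality for $n\geqslant2$, because $x^{\mathrm T}s\geqslant(n-\sqrt n/2)\mu$ on $\mathcal N$. To obtain $x^{\mathrm T}s\leqslant\epsilon$, one runs the algorithm with tolerance $\epsilon/(1.5n)$. By (i) this takes at most $\lceil7\sqrt n\,(L+\log_2(1.5n))\rceil$ master iterations, which is $O(\sqrt nL)$ in the usual range $L\geqslant\log_2(2n)$.

The proof has three parts.

- Section 3 bounds the solutions of the Newton equations and proves (i).
- Section 4 shows that, up to a small error, the proximity after every step of a master iteration is governed by one number $\pi(w_\flat)$.
- Section 5 shows that the safeguard keeps this number below $0.5$, and deduces (ii) and (iii).

## 3. Analysis of the Newton equations

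**Lemma 3.1.** *Let $w\in\mathcal N$, $(u,v)\in\mathcal L$ and $r=su+xv$. Then*

$$
\|su\|\leqslant\sqrt3\,\|r\|,\qquad \|uv\|\leqslant\|r\|^2/\mu .
$$

**Proof.** Put $y=su/\sqrt{xs}$ and $z=xv/\sqrt{xs}$. Then $yz=uv$, so $y^{\mathrm T}z\geqslant0$. By (1),

$$
\|y\|^2+\|z\|^2\leqslant\|y+z\|^2\leqslant2\|r\|^2/\mu .
$$

Now use $\|su\|^2\leqslant1.5\,\mu\|y\|^2$ and $\|yz\|\leqslant\|y\|\,\|z\|\leqslant(\|y\|^2+\|z\|^2)/2$. □

In particular $r=0$ forces $u=v=0$, so the square system (2) has a unique solution.

**Lemma 3.2.** *Let $w_\flat,w\in\mathcal N$, $\mu\leqslant\mu_\flat$ and $\gamma\in(0,1]$.*

(a) *If $\delta(w(\gamma))\leqslant0.5$, then $w(\gamma)\in\mathcal N$.*

(b) *If $w_\flat=w$, then $\delta(w(\gamma))\leqslant\big(0.5+(1-\gamma)\sqrt n\big)^2/\gamma$.*

**Proof.** (a) By (1), $xs<4x_\flat s_\flat$. Hence (2) gives

$$
s_\flat x(\gamma)+x_\flat s(\gamma)=s_\flat x+x_\flat s-xs+\gamma\mu e\geqslant2\sqrt{x_\flat s_\flat xs}-xs>0 .
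$$

So $x_i(\gamma)$ and $s_i(\gamma)$ are not both negative. Their product is positive because $\delta(w(\gamma))\leqslant0.5$, so both are positive.

(b) For an exact step, $x(\gamma)s(\gamma)=\gamma\mu e+uv$, and so $\delta(w(\gamma))=\|uv\|/(\gamma\mu)$. Apply Lemma 3.1 with $\|r\|=\|\gamma\mu e-xs\|\leqslant\mu\,(0.5+(1-\gamma)\sqrt n)$. □

Taking $\gamma=1$, we see that

$$
\text{an exact centering step gives }\ \delta(w(1))\leqslant1/4. \tag{3}
$$

Thus all points accepted by the algorithm lie in $\mathcal N$.

**Proof of Theorem 2.2(i).** For $\gamma\geqslant1-0.1/\sqrt n$, the bound in Lemma 3.2(b) is at most $0.36/0.9<0.5$. The exact step of each master iteration therefore has $\gamma<1-0.1/\sqrt n$, and no step increases $\mu$. For $k\geqslant7\sqrt nL$ we get

$$
\mu_k\leqslant\mu_0\exp(-0.1k/\sqrt n)\leqslant\mu_0\exp(-0.7L)<\epsilon .
$$

The bound on $x^{\mathrm T}s$ follows from (1). □

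**Large and small variables.** For each $i$ with $s_i^*>0$, exchange $x_i$ with $s_i$, and exchange the $i$th columns of $Q$ and $R$. Monotonicity, the measure $\delta$ and the system (2) are unchanged. So we may assume from now on that

$$
x^*>0,\qquad s^*=0 .
$$

In the remaining lemmas all points of $\mathcal N$ have parameter at most $1$. This is harmless, since we shall take $\bar\mu\leqslant1$.

**Lemma 3.3.** *If $w\in\mathcal N$, then $x\approx1$ and $s\approx\mu$.*

**Proof.** Fix a point $(\tilde x,\tilde s)\in F^0$ once and for all. Monotonicity gives $(x-x^*)^{\mathrm T}s\geqslant0$ and $(x-\tilde x)^{\mathrm T}(s-\tilde s)\geqslant0$. Hence

$$
s^{\mathrm T}x^*\leqslant x^{\mathrm T}s\leqslant1.5\,n\mu,\qquad 
x^{\mathrm T}\tilde s\leqslant x^{\mathrm T}s+\tilde x^{\mathrm T}\tilde s\leqslant 1.5\,n+\tilde x^{\mathrm T}\tilde s .
$$

Thus $s=O(\mu)$ and $x=O(1)$. The lower bounds follow from $xs\geqslant0.5\,\mu e$. □

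**The main inequality.** Let $V$ be the subspace of vectors $t$ such that $Rt$ lies in the range of $Q$. For $(x,s)\in F$ we have $Rs=Q(x^*-x)$, so *every feasible $s$ belongs to $V$*. Put $A=-Q^+R$, where $Q^+$ is the pseudoinverse of $Q$. Then $(At,t)\in\mathcal L$ for all $t\in V$.

The next lemma says that a term $xt$ with $t\in V$ can be removed from the right-hand side of the Newton equations at almost no cost.

**Lemma 3.4.** *Let $w\in\mathcal N$, $(u,v)\in\mathcal L$ and $r=su+xv$. Then for every $t\in V$,*

$$
\|su\|\leqslant\sqrt3\,\|r-xt\|+O(\mu\|t\|).
$$

**Proof.** Put $a=At$. The pair $(u-a,v-t)$ lies in $\mathcal L$ and satisfies

$$
s(u-a)+x(v-t)=r-xt-sa .
$$

Lemma 3.1 gives $\|su\|\leqslant\sqrt3\,\|r-xt\|+(1+\sqrt3)\|sa\|$, and $sa=O(\mu\|t\|)$ by Lemma 3.3. □

## 4. Proximity after a step

For $w\in\mathcal N$, let $(\hat u,\hat v)$ be the exact centering step from $w$, and let $\hat w=(\hat x,\hat s,\mu)$ be its result. Equation (2) reads $s\hat u+x\hat s=\mu e$. Define

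$$
\pi(w)=\Big\|\frac{x\hat s}{\mu}-e\Big\|=\frac{\|s\hat u\|}{\mu}. \tag{4}
$$

Our first use of Lemma 3.4 bounds $\pi(w)$ by the proximity of any point with nearly the same large variables, whatever its parameter.

**Lemma 4.1.** *For all $w,w'\in\mathcal N$,*

$$
\pi(w)\leqslant\sqrt3\,\delta(w')+O(\mu+\|x-x'\|).
$$

**Proof.** Apply Lemma 3.4 to $(\hat u,\hat v)$, with $r=\mu e-xs$ and $t=(\mu/\mu')s'-s\in V$. Here $t=O(\mu)$ and $r-xt=\mu(e-xs'/\mu')$. Hence

$$
\pi(w)\leqslant\sqrt3\,\|xs'/\mu'-e\|+O(\mu).
$$

Since $s'/\mu'=O(1)$, replacing $x$ by $x'$ changes this norm by $O(\|x-x'\|)$. □

The second use compares an arbitrary step with a multiple of the exact centering step from $w_\flat$.

**Lemma 4.2.** *Let $w_\flat,w\in\mathcal N$, $\mu\leqslant\mu_\flat$ and $\gamma\in(0,1]$. Put*

$$
\theta=\mu/\mu_\flat,\qquad\tau=\gamma\theta,\qquad\Delta=\mu_\flat+\|x-x_\flat\| .
$$

*Then*

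$$
x(\gamma)-x=O\big(\theta(\gamma+\Delta)\big), \tag{5}
$$

$$
\big|\,\delta(w(\gamma))-(1-\tau)\,\pi(w_\flat)\,\big|\leqslant\tau/4+O(\Delta/\gamma). \tag{6}
$$

**Proof.** In this proof, hats refer to the exact centering step from $w_\flat$. By (3) and Lemmas 3.2(a) and 3.3, the quantities $\hat u$, $\hat s/\mu_\flat$ and $\Delta$ are $O(1)$.

Let $(u,v)$ solve (2), and put $t=\tau s_\flat-s$. Then $t\in V$ and $t=O(\mu)$. Subtract $\tau$ times the equation $s_\flat\hat u+x_\flat\hat v=\mu_\flat e-x_\flat s_\flat$ from (2). Since $\tau\mu_\flat=\gamma\mu$, we obtain

$$
s_\flat(u-\tau\hat u)+x_\flat(v-\tau\hat v)=x_\flat t+(x_\flat-x)s. \tag{7}
$$

The last term is $O(\mu\Delta)$, so Lemma 3.4 at $w_\flat$ gives $s_\flat(u-\tau\hat u)=O(\mu\Delta)$. Since $v-\tau\hat v-t=s(\gamma)-\tau\hat s$, equation (7) then gives $x_\flat(s(\gamma)-\tau\hat s)=O(\mu\Delta)$. Dividing by $s_\flat\approx\mu_\flat$ and by $x_\flat\approx1$ respectively,

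$$
x(\gamma)=x+\tau\hat u+O(\theta\Delta),\qquad 
\frac{s(\gamma)}{\gamma\mu}=\frac{\hat s}{\mu_\flat}+O(\Delta/\gamma).
$$

The first relation proves (5). It also shows that $x(\gamma)=(1-\tau)x_\flat+\tau\hat x+O(\Delta)$. Multiplying this by the second relation,

$$
\frac{x(\gamma)s(\gamma)}{\gamma\mu}-e
=(1-\tau)\Big(\frac{x_\flat\hat s}{\mu_\flat}-e\Big)+\tau\Big(\frac{\hat x\hat s}{\mu_\flat}-e\Big)+O(\Delta/\gamma).
$$

The first vector in parentheses has norm $\pi(w_\flat)$ by (4), and the second has norm at most $1/4$ by (3). This proves (6). □

## 5. Very large steps and the safeguard

Let $w_\flat^k$ be the point $w_\flat$ after step 2 of iteration $k$. Its parameter is $\mu_k$. Let $T_k$ be the value $\delta(w(0.1))$ tested in that step. Taking $w=w_\flat=w^k$ and $\gamma=0.1$ in (6), we find

$$
|T_k-0.9\,\pi(w^k)|\leqslant0.025+O(\mu_k). \tag{8}
$$

Below, "small" means smaller than a positive constant that depends only on $(Q,R,b)$.

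**Lemma 5.1.** *If $\mu_k$ is small, then $\pi(w_\flat^k)\leqslant0.495$.*

**Proof.** Suppose that the safeguard is activated. Then $\delta(w_\flat^k)\leqslant1/4$ by (3), and Lemma 4.1 with $w=w'=w_\flat^k$ gives

$$
\pi(w_\flat^k)\leqslant\sqrt3/4+O(\mu_k)\leqslant0.434+O(\mu_k).
$$

Suppose that it is not activated, so that $w_\flat^k=w^k$. Lemma 4.1 with $w=w'=w^k$, together with (8), gives

$$
T_k\leqslant0.9\sqrt3/2+0.025+O(\mu_k)\leqslant0.805+O(\mu_k)<1 .
$$

The test can therefore have failed only because $T_k<0.42$. By (8) again,

$$
\pi(w^k)\leqslant0.445/0.9+O(\mu_k)\leqslant0.4945+O(\mu_k).
$$

In both cases the claim follows for small $\mu_k$. □

**Lemma 5.2.** *There is $K$, depending only on $(Q,R,b)$, such that if $\mu_k$ is small, then iteration $k$ completes all $p$ steps, each with $\gamma\leqslant K\mu_k\leqslant1/2$, and*

$$
\|x^{k+1}-x_\flat^k\|\leqslant K\mu_k .
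$$

**Proof.** Consider one pass of the loop, in the notation of Lemma 4.2. By that lemma and Lemma 5.1, there is a constant $c\geqslant1$ such that for all $\gamma\in(0,1]$,

$$
\delta(w(\gamma))\leqslant0.495+c\Delta/\gamma,\qquad 
\|x(\gamma)-x\|\leqslant c\,\theta(\gamma+\Delta).
$$

Put $C=c(1+200c)$ and $K=C\exp(2C)$, and let $\mu_k$ be so small that $K\mu_k\leqslant1/2$.

Suppose that $C\Delta\leqslant K\mu_k$ at the start of the pass. Then $\delta(w(1))\leqslant0.495+1/400<0.5$, so the loop is not exited. The equation $\delta(w(\gamma))=0.5$ forces

$$
\gamma\leqslant200\,c\Delta\leqslant K\mu_k\leqslant1/2 ,
$$

and hence $\|x(\gamma)-x\|\leqslant C\theta\Delta$. The values of $\theta$ and $\Delta$ after the pass thus satisfy

$$
\theta^+\leqslant\theta/2,\qquad\Delta^+\leqslant(1+C\theta)\Delta\leqslant\exp(C\theta)\,\Delta .
$$

So the pass does not increase $\Delta\exp(2C\theta)$.

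The loop starts with $\theta=1$ and $\Delta=\mu_k$, where this quantity equals $K\mu_k/C$. By induction, $C\Delta\leqslant K\mu_k$ holds before and after every pass, and the lemma follows. □

**Proof of Theorem 2.2(ii).** Let $\bar\mu\leqslant1$ be so small that Lemma 5.2 applies whenever $\mu_k\leqslant\bar\mu$, and that $K\bar\mu\leqslant1/2$. Suppose that $k<l$ are two successive iterations in which the safeguard is activated, with $\mu_k\leqslant\bar\mu$.

For $k<j<l$ we have $w_\flat^j=w^j$. Since $\mu$ is at least halved in each iteration, Lemma 5.2 gives

$$
\|x^l-x_\flat^k\|\leqslant\sum_{j=k}^{l-1}\|x^{j+1}-x_\flat^j\|\leqslant K\sum_{j=k}^{l-1}\mu_j\leqslant2K\mu_k .
$$

Apply Lemma 4.1 with $w=w^l$ and $w'=w_\flat^k$. Since $\delta(w_\flat^k)\leqslant1/4$, we get $\pi(w^l)\leqslant\sqrt3/4+O(\mu_k)$. By (8),

$$
T_l\leqslant0.9\sqrt3/4+0.025+O(\mu_k)\leqslant0.415+O(\mu_k).
$$

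The constant in the last term depends only on $(Q,R,b)$. After decreasing $\bar\mu$ if necessary, we have $T_l<0.42$. This contradicts the activation of the safeguard in iteration $l$. □

**Proof of Theorem 2.2(iii).** If $\mu_k\leqslant\bar\mu$, then Lemma 5.2 and $K\leqslant1/\bar\mu$ give

$$
\mu_{k+1}\leqslant(K\mu_k)^p\mu_k\leqslant\mu_k^{p+1}/\bar\mu^{\,p}.
$$

If $\mu_k>\bar\mu$, the same bound follows from $\mu_{k+1}\leqslant\mu_k$. Finally, $\mu_k\to0$ by the proof of (i). □
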